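\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Last-Iterate Gradient Norm of Normalized Gradient Descent\\ under H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex objectives with a $\nu$-H\"older gradient, normalized gradient descent with a linearly decreasing stepsize is known to end at a function gap of $\cO(T^{-(1+\nu)/2})$. We ask how small the \emph{gradient} is at this last iterate. The function gap only implies $\cO(T^{-\nu/2})$. We determine the worst-case gradient norm, up to constants, for the constant, linear, cosine, and polynomial schedules. For linear decay, it is $\Theta(T^{-3\nu/2})$ if $\nu<1/2$, $\Theta(T^{-3/4}\sqrt{\log T})$ if $\nu=1/2$, and $\Theta(T^{-(1+\nu)/2})$ if $\nu>1/2$. Cosine decay moves the transition to $\nu=1/4$. We then give a single schedule that attains $\cO(T^{-(1+\nu)/2})$ for every $\nu>0$, and prove that no nonincreasing schedule has a better order. Finally, we strengthen the classical lower bound for all deterministic first-order methods by a factor of $1/\nu$. As a result, for $\nu\le1/\log T$, normalized gradient descent with polynomial decay is a minimax optimal method for finding small gradients, up to an absolute constant.
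\end{abstract}

\section{Introduction}

Large models are usually trained with a stepsize that is driven to zero, most often along a linear or a cosine curve \citep{loshchilov,defazio}. Many of the optimizers in use also normalize their updates \citep{bernstein}. Normalized gradient descent is the simplest method in which to study these two choices together. Its steps do not shrink when the gradient does, so the schedule has to bring the iterates to rest.

\citet{takezawa} recently analyzed the last iterate of this method on convex, $(\nu,M_\nu)$-H\"older-smooth objectives. They proved that linear decay gives a function gap of $\cO(T^{-(1+\nu)/2})$ for all $\nu\in[0,1]$ at once, and that a constant stepsize loses at most a polylogarithmic factor. Judged by these guarantees, the shape of the schedule matters little.

In this paper, we ask whether the last iterate is also nearly \emph{stationary}. The gradient norm, unlike the function gap, can be observed, and in dual problems it measures primal infeasibility \citep{nesterov2012}. Converting the known function gap into a gradient bound gives $\cO(T^{-\nu/2})$. This exponent vanishes as $\nu\to0$, which may look inevitable, since small subgradients of non-smooth functions cannot be found at all. We show that the right exponent is $(1+\nu)/2$ for every $\nu>0$, and that whether it is reached depends on how the stepsize approaches zero. Table~\ref{tab} lists the rates.

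We make three contributions.
\begin{itemize}
\item \textbf{Sharp rates for the standard schedules.} We give a formula for the worst-case gradient norm, with matching upper and lower bounds (Theorem~\ref{thm:regular}). Linear decay attains the order $T^{-(1+\nu)/2}$ if and only if $\nu>1/2$, and cosine decay if and only if $\nu>1/4$. In particular, cosine decay is polynomially better than linear decay for every $\nu<1/2$.
\item \textbf{One schedule for all exponents.} A schedule that uses neither $\nu$ nor $M_\nu$ attains $\cO(T^{-(1+\nu)/2})$ for every $\nu>0$. This order is optimal among nonincreasing schedules (Theorem~\ref{thm:fast}).
\item \textbf{Optimality among all first-order methods for small $\nu$.} We prove an oracle lower bound that captures the deterioration as $\nu\to0$ (Theorem~\ref{thm:oracle}). Normalized gradient descent matches it when $\nu\le1/\log T$. The same argument determines the minimax gradient norm for Lipschitz objectives with a large smoothness constant (Corollary~\ref{cor}).
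\end{itemize}

\paragraph{Notation.} Norms are Euclidean. In theorems, lemmas, and proofs, $\cO$, $\Omega$, and $\Theta$ hide absolute constants, and a subscript $p$ allows dependence on $p$ alone. In the table and in discussions we treat $\nu$ as fixed unless it is displayed in the prefactor.

\begin{table}[t]
\centering
\caption{Worst-case gradient norm at the last iterate, in units of $M_\nu D^\nu$, where $D$ bounds the initial distance to a minimizer. At the threshold marked $\dagger$, the rate is multiplied by $\sqrt{\log T}$.}
\label{tab}
\small
\begin{tabular}{lll}
\toprule
Reference & Stepsize or method & Rate\\
\midrule
implied by \citet{takezawa} & linear & $\cO(T^{-\nu/2})$\\
Theorem~\ref{thm:regular} \textbf{(new)} & constant $D/\sqrt T$ & $\Theta(T^{-\nu/2})$\\
 & linear ($\dagger$: $\nu=1/2$) & $\Theta(T^{-\min\{3\nu,\,1+\nu\}/2})$\\
 & cosine ($\dagger$: $\nu=1/4$) & $\Theta(T^{-\min\{5\nu,\,1+\nu\}/2})$\\
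Theorem~\ref{thm:fast} \textbf{(new)} & \eqref{eq:flat}, independent of $\nu$ & $\cO(\nu^{-3/2}T^{-(1+\nu)/2})$\\
 & polynomial of degree $1/\nu$ & $\cO(\nu^{-1}T^{-(1+\nu)/2})$\\
 & any admissible schedule & $\Omega(T^{-(1+\nu)/2})$\\
\midrule
see \citet{diakonikolas} & any deterministic method & $\Omega(T^{-(1+3\nu)/2})$\\
Theorem~\ref{thm:oracle} \textbf{(new)}, $T\ge\nu^{-2}$ & any deterministic method & $\Omega(\nu^{-1}T^{-(1+3\nu)/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Normalized Gradient Descent and Last Iterates.}
Under H\"older smoothness, \citet{grimmer2019} and \citet{orabona} bound the function gap of the best iterate and of a weighted average. For Lipschitz objectives, \citet{zamani} found the exact last-iterate gap, and \citet{takezawa} extended their upper bounds to all $\nu$. Related results for (stochastic) subgradient methods appear in \citet{shamir}, \citet{harvey}, and \citet{kornowski}. \citet{attia} show that schedules with higher-order decay are more robust to a misspecified base stepsize. These guarantees concern function values. We know of no earlier sharp analysis of the final gradient norm of normalized gradient descent on convex objectives.

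\paragraph{Small Gradients in Convex Optimization.}
For $\nu=1$, the optimal rate is $T^{-2}$ \citep{nesterov2012,kim}, and nonmonotone stepsizes accelerate plain gradient descent \citep{grimmer2024}. For $\nu<1$, the standard lower bound $T^{-(1+3\nu)/2}$ is inherited from function values \citep{nemirovski,guzman}. \citet{diakonikolas} gave accelerated algorithms based on regularization, and \citet{pelleriti} recently closed the remaining gap with near-optimal algorithms. For fixed $\nu$ and large $T$, the latter are faster than the method studied here. Our oracle result concerns the dependence on $\nu$. A reduction from function values cannot capture this dependence, because function values can still be minimized at $\nu=0$. For stochastic problems and for Moreau envelopes, recursive regularization gives complexities with a term of order $\varepsilon^{-2}$ times a cubed logarithm \citep{allenzhu,davis,foster}. Our upper bounds use no regularization, and our lower bounds hold with exact function values and gradients.

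\section{Preliminaries}

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ under two assumptions.

\begin{assumption}[Convexity]\label{as:convex}
The function $f$ is convex and has a minimizer $x^\star$ with $\|x_1-x^\star\|\le D$.
\end{assumption}

\begin{assumption}[H\"older Smoothness]\label{as:holder}
For some $\nu\in(0,1]$ and $M_\nu>0$, and for all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$, where $\omega(r):=M_\nu r^\nu$.
\end{assumption}

Normalized gradient descent performs the updates
\[
x_{t+1}=x_t-\eta_t\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|},\qquad t=1,\dots,T,
\]
and returns $x_{T+1}$. If it meets a zero gradient it stays there, so in upper bounds we may assume that this never happens. A schedule is \emph{admissible} if $D\ge\eta_1\ge\dots\ge\eta_T>0$. We study
\[
\cW(\eta):=\sup\|\nabla f(x_{T+1})\|,
\]
where the supremum is over all dimensions and all pairs $(f,x_1)$ satisfying Assumptions~\ref{as:convex} and~\ref{as:holder}. We write
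\[
k_t:=T+1-t,\qquad S_t:=\sum_{s=t}^T\eta_s,\qquad \rho_t:=\frac{\eta_t}{S_t}
\]
for the number of remaining steps, the remaining path length, and the fraction of that length spent at step $t$.

\subsection{Existing Analysis of the Last Iterate}

\begin{proposition}[\citealp{takezawa}, Theorem 2]\label{prop}
Under Assumptions~\ref{as:convex} and~\ref{as:holder} with $D=\|x_1-x^\star\|$, the schedule $\eta_t=\frac D{\sqrt T}(1-\frac t{T+1})$ gives $f(x_T)-f(x^\star)\le\cO(M_\nu D^{1+\nu}T^{-(1+\nu)/2})$.
\end{proposition}

Combined with the standard inequality $\|\nabla f(x)\|\le2M_\nu^{1/(1+\nu)}(f(x)-f(x^\star))^{\nu/(1+\nu)}$, this gives the first row of Table~\ref{tab}. Conversion in the other direction loses nothing in $T$. If $\sum_t\eta_t^2\le D^2$, then \eqref{eq:dist} below and convexity give
\begin{equation}\label{eq:convert}
\|x_{T+1}-x^\star\|\le\sqrt2D,\qquad f(x_{T+1})-f(x^\star)\le\sqrt2D\,\|\nabla f(x_{T+1})\|.
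\end{equation}
A gradient bound of order $T^{-(1+\nu)/2}$ is therefore stronger than a function gap of that order.

\section{Normalized Gradient Descent with a Polynomially Decreasing Stepsize}

For $p\ge0$, call an admissible schedule \emph{$p$-regular} if $\eta_1\ge D/(4\sqrt T)$ and $\eta_t/k_t^p$ is nondecreasing in $t$. The basic example is polynomial decay of degree $p$,
\begin{equation}\label{eq:poly}
\eta_t=\frac D{\sqrt T}\Bigl(\frac{k_t}T\Bigr)^p .
\end{equation}
The cosine schedule $\eta_t=\frac D{\sqrt T}\cos^2\frac{\pi t}{2(T+1)}$ is $2$-regular. The schedule of Proposition~\ref{prop} is $1$-regular, and so is the schedule formed by its first $T-1$ steps. Our results thus also cover the iterate $x_T$ in that proposition. Complete proofs are in the appendix.

\begin{theorem}\label{thm:regular}
For every $\nu\in(0,1]$, $T\ge1$, and $p$-regular schedule,
\[
\cW(\eta)=\Theta_p\Biggl(M_\nu\sqrt{\sum_{t=1}^T\frac{\eta_t^{2\nu}}{(T+1-t)^2}}\Biggr).
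\]
\end{theorem}

\paragraph{Discussion.}
For \eqref{eq:poly}, the sum equals $D^{2\nu}T^{-(2p+1)\nu}\sum_{k=1}^Tk^{2p\nu-2}$. For fixed $p$ and $\nu$, the worst case is therefore of order
\[
M_\nu D^\nu\times
\begin{cases}
T^{-(2p+1)\nu/2} & \text{if }p\nu<1/2,\\
T^{-(1+\nu)/2}\sqrt{\log T} & \text{if }p\nu=1/2,\\
T^{-(1+\nu)/2} & \text{if }p\nu>1/2.
\end{cases}
\]
The linear and cosine schedules are within constant factors of the cases $p=1$ and $p=2$. Below the threshold, the rate is $\omega(\eta_T)$: the final step is too long. Above it, the early steps dominate the sum. At the threshold, all dyadic ranges of $k_t$ contribute equally, and the lower bound shows that these contributions accumulate on a single objective.

\subsection{Proof Sketch}

\paragraph{Key lemma.}
Write $G_t:=\|\nabla f(x_t)\|$, $h_t:=\eta_t/G_t$, $H_t:=\sum_{s=t}^Th_s$, and $\delta_t:=f(x_t)-f(x_{T+1})$. We use the potential
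\[
Y_t:=\frac{\max\{P_t,0\}}{H_t^2},\qquad\text{where}\quad P_t:=\sum_{s=t}^T(2h_s\delta_s-\eta_s^2).
\]
If the gradient is constant along the remaining trajectory, then $Y_t$ is exactly its squared norm.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:convex}, $Y_1\le D^2/H_1^2$, and $Y_{t+1}\le Y_t+\eta_t^2/H_{t+1}^2$ for $1\le t<T$.
\end{lemma}

The proof uses iterates as comparison points, an idea familiar from \citet{shamir}. We compare with both ends of the remaining trajectory, so that the distance between them cancels. The resulting inequality is a discrete substitute for the convexity of $t\mapsto f(x_t)$ along gradient flow, a property that can fail for gradient descent \citep{barzilai}.

\paragraph{Removing the unknown gradient norms.}
The denominators $H_t$ depend on the gradients that we want to bound. We show that if the remaining gradients are large compared with both $\omega(\eta_t)$ and $\sqrt{Y_t}$, then the potential does not increase at all. In the opposite case, Lemma~\ref{lem:key} gives a linear recursion for $Y_t$. We stop the recursion when so little path remains that the gradient can hardly change.

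\begin{lemma}\label{lem:upper}
Consider an admissible schedule, and let $r:=(D^2+\sum_{t=1}^T\eta_t^2)/S_1$. If $m\in\{1,\dots,T\}$ satisfies $\sum_{t<m}\rho_t^2\le1/4$, then
\[
\cW(\eta)\le4\,\omega(S_m)+140\Biggl(\frac{D^2\omega(r)^2}{S_1^2}+\sum_{t<m}\rho_t^2\,\omega(\eta_t)^2\Biggr)^{1/2}.
\]
\end{lemma}

\paragraph{A matching instance.}
We adapt the chain of linear functions of \citet{harvey}. Each step opens a new coordinate and leaves a small slope in it, which the remaining steps are too short to remove. These slopes are orthogonal, so their squares add. A coupling between consecutive coordinates provides enough margin to smooth the function.

\begin{lemma}\label{lem:lower}
Every admissible schedule satisfies
\[
\cW(\eta)\ge\Omega\Biggl(M_\nu\sqrt{\sum_{t=1}^T\frac{\eta_t^{2\nu}}{k_t^2}}+M_\nu D^\nu T^{-(1+\nu)/2}\Biggr).
\]
\end{lemma}

\section{Normalized Gradient Descent with a Rapidly Vanishing Stepsize}

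By Theorem~\ref{thm:regular}, every fixed degree of decay falls short for small $\nu$. We therefore consider a schedule that vanishes to infinite order at the end of the run:
\begin{equation}\label{eq:flat}
\eta_t=\frac D{\sqrt T}\exp\Bigl(-\frac{t-1}{T+1-t}\Bigr).
\end{equation}

\begin{theorem}\label{thm:fast}
For every $\nu\in(0,1]$ and $T\ge1$, the following hold.
\begin{enumerate}
\item[(a)] The schedule \eqref{eq:flat} satisfies $\cW(\eta)\le\cO(\nu^{-3/2}M_\nu D^\nu T^{-(1+\nu)/2})$.
\item[(b)] The schedule \eqref{eq:poly} with $p=1/\nu$ satisfies $\cW(\eta)\le\cO(\nu^{-1}M_\nu D^\nu T^{-(1+\nu)/2})$.
\item[(c)] Every admissible schedule satisfies $\cW(\eta)\ge\Omega(M_\nu D^\nu T^{-(1+\nu)/2})$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
The schedule \eqref{eq:flat} needs only $D$ and $T$, as linear decay does. By \eqref{eq:convert}, it also keeps the order of the function gap in Proposition~\ref{prop} for every fixed $\nu>0$. Thus any H\"older continuity of the gradient, however weak, allows normalized gradient descent to reduce the gradient faster than $T^{-1/2}$. The difficulty of the non-smooth limit appears only in the prefactor.

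\section{A Lower Bound for All First-Order Methods}

We next show that the prefactor $1/\nu$ is not specific to normalized gradient descent. A \emph{deterministic first-order method} chooses $x_{t+1}$ as an arbitrary function of $x_1$, $T$, the problem parameters, and $(f(x_s),\nabla f(x_s))_{s\le t}$. The \emph{minimax gradient norm} of a class is the smallest value of $\|\nabla f(x_{T+1})\|$ that such methods can guarantee on that class in all dimensions.

\begin{theorem}\label{thm:oracle}
For every $\nu\in(0,1]$, $T\ge1$, and deterministic first-order method, there is a function on $\mathbb R^{2T+2}$ satisfying Assumptions~\ref{as:convex} and~\ref{as:holder} such that
\[
\min_{t\le T+1}\|\nabla f(x_t)\|\ge\Omega\Bigl(M_\nu D^\nu\,T^{-3\nu/2}\min\Bigl\{1,\frac1{\nu\sqrt T}\Bigr\}\Bigr).
\]
\end{theorem}

The theorem and the construction behind it give two minimax rates.

\begin{corollary}\label{cor}
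\begin{enumerate}
\item[(a)] If $\nu\log T\le1$, the minimax gradient norm under Assumptions~\ref{as:convex} and~\ref{as:holder} is
\[
\Theta\bigl(M_\nu D^\nu\min\{1,\,1/(\nu\sqrt T)\}\bigr).
\]
\item[(b)] Consider $G$-Lipschitz functions that have an $L$-Lipschitz gradient and satisfy Assumption~\ref{as:convex}. There is an absolute constant $\kappa_0$ such that, if $\kappa:=LD/G\ge\max\{\kappa_0,T^2\}$, the minimax gradient norm is
\[
\Theta\bigl(G\min\{1,\,\log(\kappa)/\sqrt T\}\bigr).
\]
\end{enumerate}
Normalized gradient descent with the schedule \eqref{eq:poly} attains both rates, with $p=1/\nu$ and $p=\log\kappa$, respectively.
\end{corollary}

\paragraph{Discussion.}
Reducing the gradient to a small constant fraction of $M_\nu D^\nu$ takes $\Theta(1/\nu^2)$ queries. In contrast, a number of steps independent of $\nu$ reduces the function gap to a constant fraction of $M_\nu D^{1+\nu}$. In the setting of (b), the corresponding cost is $\Theta(\log^2\kappa)$, whereas bisection needs only $\cO(\log\kappa)$ queries in one dimension.

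\subsection{Proof Sketch}

We use a resisting oracle \citep{nemirovski} that adds one affine piece per query, and we smooth the maximum of these pieces. The obstacle is that a method can query a point where many known pieces tie. The smoothed gradient there is an average of their slopes, and it can be short. To prevent this, the oracle keeps a \emph{reserve} $R_t(g)$ for every average $g$ of known slopes. The reserve is the height by which a future piece may exceed the corresponding average of pieces. At each query, the oracle spends the reserve of the most competitive short average and adds a new orthogonal direction to its slope. The main estimate is that all averages with $\|g\|\le\varepsilon$ keep a reserve of $e^{-\cO(\varepsilon\sqrt T)}$. A smoothness constant of $\mathrm{poly}(T/\varepsilon)\,e^{\cO(\varepsilon\sqrt T)}$ then suffices to keep every observed gradient longer than $\varepsilon$.

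\section{Conclusion}

The final gradient norm of normalized gradient descent distinguishes schedules by polynomial factors. Linear decay has the best order only for $\nu>1/2$ and cosine decay only for $\nu>1/4$, while \eqref{eq:flat} has it for all $\nu>0$. Near the non-smooth limit, polynomial decay of a suitable degree is optimal among all deterministic first-order methods. Our lower bounds use dimensions that grow with $T$, and they do not cover randomized methods. We also leave open whether a schedule independent of $\nu$ can improve the prefactor $\nu^{-3/2}$ to $\nu^{-1}$.

\appendix

\section{Useful Lemmas}

For any $z$, the update rule and convexity give
\begin{equation}\label{eq:dist}
\begin{split}
\|x_{t+1}-z\|^2-\|x_t-z\|^2&=\eta_t^2-2h_t\ip{\nabla f(x_t)}{x_t-z}\\
&\le\eta_t^2-2h_t\bigl(f(x_t)-f(z)\bigr).
\end{split}
\end{equation}
Integrating Assumption~\ref{as:holder} along a segment gives
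\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\|y-x\|\,\omega(\|y-x\|).
\end{equation}
Applying this to consecutive iterates and summing, we obtain
\begin{equation}\label{eq:descent}
\delta_t\ge\sum_{s=t}^T\eta_s\bigl(G_s-\omega(\eta_s)\bigr).
\end{equation}
Both lower bounds use the following version of dual smoothing \citep{nesterov2005}.

\begin{lemma}\label{lem:smoothing}
Let $\cP$ be a polytope containing $0$, and let $\Lambda>0$, $\nu\in(0,1]$, and $q=1+1/\nu$. The function
\[
F(x):=\max_{g\in\cP}\Bigl\{\ip gx-\frac{\|g\|^q}{q\Lambda^{1/\nu}}\Bigr\}
\]
is convex, is minimized at $0$, and is $(\nu,2\Lambda)$-H\"older smooth. A point $g\in\cP$ equals $\nabla F(x)$ if and only if it maximizes the linear function $\ip{\cdot}{x-\Lambda^{-1/\nu}\|g\|^{q-2}g}$ over $\cP$.
\end{lemma}

\begin{proof}
Clearly $F$ is convex and $F\ge0=F(0)$. The maximizer is unique by strict concavity, so it is the gradient of $F$. The last claim is its first-order optimality condition. Adding these conditions for $g=\nabla F(x)$ and $g'=\nabla F(x')$ gives
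\begin{align*}
\Lambda^{1/\nu}\ip{g-g'}{x-x'}&\ge\ip{g-g'}{\|g\|^{q-2}g-\|g'\|^{q-2}g'}\\
&=\tfrac12(\|g\|^{q-2}+\|g'\|^{q-2})\|g-g'\|^2+\tfrac12(\|g\|^{q-2}-\|g'\|^{q-2})(\|g\|^2-\|g'\|^2)\\
&\ge2^{1-q}\|g-g'\|^q.
\end{align*}
The last step uses $q\ge2$ and $\max\{\|g\|,\|g'\|\}\ge\|g-g'\|/2$. By the Cauchy--Schwarz inequality, $\|g-g'\|\le2\Lambda\|x-x'\|^\nu$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:key} and~\ref{lem:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Summing \eqref{eq:dist} with $z=x^\star$ and using $\delta_s\le f(x_s)-f(x^\star)$ gives $P_1\le D^2$. Next, sum \eqref{eq:dist} over the steps $t,\dots,T$, first with $z=x_{T+1}$ and then with $z=x_t$. This gives
\[
P_t\le\|x_t-x_{T+1}\|^2,\qquad P_t\le2H_t\delta_t-\|x_t-x_{T+1}\|^2 .
\]
Hence both $P_t\le H_t\delta_t$ and $P_t\le2H_t\delta_t$ hold. If $\delta_t\le0$, the latter gives $P_t-2h_t\delta_t\le2H_{t+1}\delta_t\le0$. If $\delta_t>0$, the former gives $\delta_t\ge Y_tH_t$, so
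\[
P_t-2h_t\delta_t\le Y_t(H_t^2-2h_tH_t)\le Y_tH_{t+1}^2 .
\]
In both cases, $P_{t+1}=P_t-2h_t\delta_t+\eta_t^2\le Y_tH_{t+1}^2+\eta_t^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{Step 1: the initial potential.}
Let $u_t=\nabla f(x_t)/G_t$. Following the best-iterate analysis of \citet{nesterov2018}, we apply convexity between $x_t$ and the point $x^\star+ru_t$. Together with \eqref{eq:smooth} at $x^\star$, this gives
\[
G_t\bigl(r-\ip{u_t}{x_t-x^\star}\bigr)\le f(x^\star+ru_t)-f(x_t)\le r\,\omega(r).
\]
Multiply by $h_t$ and sum over $t$. The equality in \eqref{eq:dist} gives $\sum_t\eta_t\ip{u_t}{x_t-x^\star}\le rS_1/2$, so $S_1\le2\omega(r)H_1$. By Lemma~\ref{lem:key}, $Y_1\le4D^2\omega(r)^2/S_1^2$.

\emph{Step 2: the recursion.}
Fix $t<m$. Since $\rho_t\le1/2$, we have $\eta_t\le S_{t+1}$ and $S_t\le2S_{t+1}$. We claim that
\begin{equation}\label{eq:rec}
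Y_{t+1}\le(1+16\rho_t^2)Y_t+64\rho_t^2\,\omega(\eta_t)^2 .
\end{equation}
Let $\gamma=S_{t+1}/H_{t+1}$, so that $\eta_t^2/H_{t+1}^2\le4\rho_t^2\gamma^2$. If $\gamma^2\le4Y_t+16\omega(\eta_t)^2$, then \eqref{eq:rec} follows from Lemma~\ref{lem:key}.

Otherwise, $\gamma>4\omega(\eta_t)$ and $\gamma^2>4Y_t$. The Cauchy--Schwarz inequality gives $\sum_{s>t}\eta_sG_s\ge S_{t+1}^2/H_{t+1}=\gamma S_{t+1}$. Hence, by \eqref{eq:descent},
\[
\delta_t\ge\eta_tG_t+\gamma S_{t+1}-S_t\,\omega(\eta_t)\ge\eta_tG_t+\tfrac12\gamma S_{t+1}.
\]
Convexity gives $\delta_t\le G_tS_t$. Therefore $G_t\ge\gamma/2$ and $h_t\le2S_{t+1}/\gamma=2H_{t+1}$. The last display also gives $2h_t\delta_t\ge2\eta_t^2+h_t\gamma^2H_{t+1}$, so
\[
P_{t+1}\le Y_t(H_{t+1}+h_t)^2-h_t\gamma^2H_{t+1}\le Y_tH_{t+1}^2+(4Y_t-\gamma^2)h_tH_{t+1}\le Y_tH_{t+1}^2 .
\]
Thus $Y_{t+1}\le Y_t$, and \eqref{eq:rec} holds again. Unrolling it and using Step 1, we obtain
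\begin{equation}\label{eq:Ym}
Y_m\le64e^4\Bigl(\frac{D^2\omega(r)^2}{S_1^2}+\sum_{t<m}\rho_t^2\,\omega(\eta_t)^2\Bigr).
\end{equation}

\emph{Step 3: from the potential to the gradient.}
Suppose that $G_{T+1}>4\omega(S_m)$, since otherwise we are done. For $m\le s\le T$, we have $\|x_s-x_{T+1}\|\le S_m$, so $G_s\ge\frac34G_{T+1}\ge3\omega(\eta_s)$. By \eqref{eq:descent}, $\delta_t\ge\frac23\sum_{s=t}^Th_sG_s^2$ for $t\ge m$. Let $U_s=\sum_{t=m}^sh_t$, with $U_{m-1}=0$. Exchanging the order of summation gives
\[
P_m\ge\sum_{s=m}^Th_sG_s^2\bigl(\tfrac43U_s-h_s\bigr)\ge\frac13\sum_{s=m}^TG_s^2(U_s^2-U_{s-1}^2)\ge\frac3{16}G_{T+1}^2H_m^2 .
\]
Hence $G_{T+1}^2\le\frac{16}3Y_m$. The lemma follows from \eqref{eq:Ym} and $\frac{16}3\cdot64e^4\le140^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}

\paragraph{The instance.}
Set $\eta_0=D$, $\eta_{T+1}=0$, and $\sigma_t=\eta_t^\nu$. Let $e_0,\dots,e_T$ be an orthonormal basis, and write $y[s]=\ip y{e_s}$. For $0\le s\le T$ and $0\le t\le T+1$, define
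\[
A_s=\sum_{i=s}^T\eta_i^{1-\nu},\qquad c_s=\frac{\eta_s}{8A_s}\le\frac{\sigma_s}8,\qquad v_t=\sum_{s=0}^{t-1}c_se_s .
\]
Let $n$ be the first index with $\|v_n\|\ge\sigma_n$. Then $1\le n\le T+1$. Define $a_0=0$, $a_n=v_n$, and
\[
a_j=v_j+b_je_{j-1}-\sigma_je_j,\qquad b_j=\frac{\sigma_j\eta_j}{8\eta_{j-1}}\le\frac{\sigma_j}8\qquad(1\le j<n).
\]
The choice of $n$ implies
\begin{equation}\label{eq:norms}
\sigma_j\le\|a_j\|\le2\sigma_j\quad(1\le j<n),\qquad\sigma_n\le\|a_n\|\le2\sigma_{n-1}.
\end{equation}
Let $F$ be the function of Lemma~\ref{lem:smoothing} with $\cP=\operatorname{conv}\{a_0,\dots,a_n\}$ and $\Lambda=64$. Let $x_1=De_0$. Then $f=M_\nu F/128$ satisfies both assumptions with $x^\star=0$, and it generates the same iterates as $F$.

\paragraph{The trajectory.}
We prove by induction that $\nabla F(x_t)=a_{\min\{t,n\}}$ for $1\le t\le T+1$. Assume this for all earlier iterates, and let $j=\min\{t,n\}$. By Lemma~\ref{lem:smoothing}, it suffices to show that $\ip{a_j}y\ge\ip{a_i}y$ for all $i$, where
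\[
y=x_t-\tau a_j=De_0-\sum_{i=1}^{t-1}h_ia_{\min\{i,n\}}-\tau a_j,\qquad\tau=64^{-1/\nu}\|a_j\|^{1/\nu-1},
\]
and $h_i=\eta_i/\|a_{\min\{i,n\}}\|$. By \eqref{eq:norms} and the monotonicity of the schedule,
\[
h_i\le\eta_i^{1-\nu},\qquad\tau\le\tfrac1{64}\,\eta_{\min\{j,n-1\}}^{1-\nu}.
\]

Consider a coordinate $s<j$. It receives exactly one positive contribution. This contribution is $\eta_0$ if $s=0$, and $h_s\sigma_s\in[\eta_s/2,\eta_s]$ otherwise. The terms $c_se_s$ subtract $c_s(\tau+\sum_{s<i<t}h_i)\le c_sA_s=\eta_s/8$. The term $b_{s+1}e_s$ occurs at most once, and it subtracts at most $b_{s+1}\eta_{s+1}^{1-\nu}\le\eta_s/8$. Hence
\[
\eta_s/4\le y[s]\le\eta_s\qquad(s<j).
\]
If $j<n$, then $y[j]=\tau\sigma_j\in[0,\eta_j/64]$. All other coordinates of $y$ vanish.

We have $\ip{a_0}y=0\le\ip{v_j}y$. For $1\le i<j$,
\[
\ip{a_i}y\le\ip{v_i}y+\sigma_i\eta_i/8-\sigma_i\eta_i/4\le\ip{v_j}y .
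\]
This settles the case $j=n$. If $j<n$, then for every $i>j$,
\[
\ip{a_j-v_j}y\ge\frac{\sigma_j\eta_j}{32}-\frac{\sigma_j\eta_j}{64}=\frac{\sigma_j\eta_j}{64},\qquad
\ip{a_i-v_j}y\le\frac{\sigma_j}4\,y[j]\le\frac{\sigma_j\eta_j}{256}.
\]
So $a_j$ is again a maximizer, and the induction is complete.

\paragraph{The final gradient.}
Since $\nabla F(x_{T+1})=v_n$ and $\|v_n\|\ge\sigma_n$,
\[
\|\nabla F(x_{T+1})\|^2\ge\frac B{128},\qquad\text{where}\quad B:=\sum_{s=0}^{n-1}\frac{\eta_s^2}{A_s^2}+\sigma_n^2 .
\]
First, $A_s\le k_s\eta_s^{1-\nu}$ for $s\ge1$, and $\sum_{s=n}^T\sigma_s^2/k_s^2\le2\sigma_n^2$. Hence $B\ge\frac12\sum_{s=1}^T\eta_s^{2\nu}/k_s^2$.

Second, let $Q=\sum_{s=0}^T\eta_s^2\ge D^2$. Since $\sum_{s=n}^T\eta_s^2\le\sigma_n^2A_0^2$, we have $B\ge Q/A_0^2$. H\"older's inequality gives $A_0^2\le(T+1)^{1+\nu}Q^{1-\nu}$, so $B\ge D^{2\nu}(T+1)^{-(1+\nu)}$. The two bounds together prove the lemma. \qed

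\section{Proofs of Theorems~\ref{thm:regular} and~\ref{thm:fast}}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Lemma~\ref{lem:lower} gives the lower bound. For the upper bound, let $\Sigma=\sum_t\eta_t^{2\nu}/k_t^2$. Regularity gives $\eta_s\ge\eta_t(k_s/k_t)^p$ for $s\ge t$. Summing over $s$, we obtain $\rho_t\le(p+1)/k_t$. Choose $m$ by
\begin{equation}\label{eq:m}
k_m=\min\{T,\lceil4(p+1)^2\rceil\}.
\end{equation}
Then either $m=1$, or $\sum_{t<m}\rho_t^2\le(p+1)^2/k_m\le1/4$, so Lemma~\ref{lem:upper} applies. We bound its three terms.

The sum is at most $(p+1)^2M_\nu^2\Sigma$. Next, $S_m\le k_m\eta_m\le k_m^{p+1}\eta_T$ and $\eta_T^{2\nu}\le\Sigma$, so $\omega(S_m)=\cO_p(M_\nu\sqrt\Sigma)$. Finally, $D^2\le16T\eta_1^2$ and $S_1\ge T\eta_1/(p+1)$ give $r\le17(p+1)\eta_1$ and $D/S_1\le4(p+1)/\sqrt T$. Thus $D^2\omega(r)^2/S_1^2=\cO_p(M_\nu^2\eta_1^{2\nu}/T)$. This is $\cO_p(M_\nu^2\Sigma)$, because
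\[
\Sigma\ge\frac{\eta_1^{2\nu}}{T^2}\sum_{k=1}^T\Bigl(\frac kT\Bigr)^{2p}\ge\frac{\eta_1^{2\nu}}{(2p+1)T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Part (c) is contained in Lemma~\ref{lem:lower}. In parts (a) and (b), we have $\eta_1=D/\sqrt T$, $r\le2D^2/S_1$, and $\omega(\eta_1)/\sqrt T=M_\nu D^\nu T^{-(1+\nu)/2}$. We also use $\nu^{-\nu}\le e^{1/e}$.

(a) Here $\eta_t=\eta_1e^{1-T/k_t}$. For $1\le k\le T$, the interval $[k-k^2/(2T),k]$ contains at least $k^2/(2T)$ integers $k'$. Each satisfies $k'\ge k/2$, and hence $T/k'-T/k\le1$. Therefore $S_t\ge\eta_tk_t^2/(2eT)$ and $\rho_t\le6T/k_t^2$. Choose $m$ by $k_m=\min\{T,\lceil4T^{2/3}\rceil\}$. Then either $m=1$, or $\sum_{t<m}\rho_t^2\le12T^2/k_m^3\le1/4$, so Lemma~\ref{lem:upper} applies.

From $S_1\ge T\eta_1/6$ we get $r\le12\eta_1$ and $D\omega(r)/S_1=\cO(\omega(\eta_1)/\sqrt T)$. Since $(1+z)^4e^{-2z}$ is bounded for $z\ge0$,
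\[
\sum_t\rho_t^2\,\omega(\eta_t)^2\le36e^2T^2\omega(\eta_1)^2\sum_{k\ge1}\frac{e^{-2\nu T/k}}{k^4}
=\cO\Bigl(\sum_{k\ge1}\frac{T^2\omega(\eta_1)^2}{(k+\nu T)^4}\Bigr)=\cO\Bigl(\frac{\omega(\eta_1)^2}{\nu^3T}\Bigr).
\]
Finally, $k_m\le5T^{2/3}$ gives $S_m\le T\eta_1e^{1-T^{1/3}/5}$. Put $z=\nu T^{1/3}$, so that $T^\nu=(z/\nu)^{3\nu}=\cO((1+z)^3)$. Then
\[
\frac{\omega(S_m)}{\omega(\eta_1)}=\cO\bigl((1+z)^3e^{-z/5}\bigr)=\cO(z^{-3/2})=\cO(\nu^{-3/2}T^{-1/2}).
\]

(b) Here $p=1/\nu\ge1$, $\rho_t\le2p/k_t$, and $\omega(\eta_t)=\omega(\eta_1)k_t/T$. Apply Lemma~\ref{lem:upper} with $m$ from \eqref{eq:m}. The sum is at most $4p^2\omega(\eta_1)^2/T$. We have $D/S_1\le2p/\sqrt T$ and $r\le4p\eta_1$, so $\omega(r)=\cO(\omega(\eta_1))$. Since $k_m\le\min\{T,17p^2\}$, we also have $k_m^\nu=\cO(1)$ and $k_m/T\le\sqrt{k_m/T}\le5p/\sqrt T$. Thus
\[
\omega(S_m)\le k_m^\nu\,\omega(\eta_1)\frac{k_m}T=\cO\Bigl(\frac{p\,\omega(\eta_1)}{\sqrt T}\Bigr).\qedhere
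\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:oracle} and Corollary~\ref{cor}}

\paragraph{Notation.}
The symbols introduced in this section are local to it. Fix $\varepsilon\in(0,1/4]$, translate so that $x_1=0$, and set
\[
N=T+1,\qquad\theta=\varepsilon/\sqrt N,\qquad\Delta=\theta e^{-28\varepsilon\sqrt N},\qquad\lambda(s)=1-2\theta s+\theta s^2 .
\]
Note that $1-\theta\le\lambda(s)\le1$ for $s\in[0,1]$. Call a vector $g$ \emph{short} if $\|g\|\le\varepsilon$. The oracle will choose orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{2N}$. We write $g[i]=\ip g{e_i}$, and $\Pi_i$ for the orthogonal projection onto the span of $e_1,\dots,e_i$.

\paragraph{The oracle.}
Start with $\cP_0=\{0\}$, $w_0=0$, and $R_0\equiv1$. On receiving $x_t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1},x_1,\dots,x_t$. Then choose
\begin{equation}\label{eq:choice}
v_t\in\operatorname*{arg\,max}_{g\in\cP_{t-1},\ \|g\|\le\varepsilon}\bigl\{\ip g{x_t+w_{t-1}}+R_{t-1}(g)\bigr\},
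\end{equation}
and set
\[
a_t=v_t+e_t,\qquad\beta_t=R_{t-1}(v_t),\qquad w_t=w_{t-1}+\beta_te_t,\qquad\cP_t=\operatorname{conv}(\cP_{t-1}\cup\{a_t\}).
\]
For $g\in\cP_t$, define
\begin{equation}\label{eq:reserve}
y_t(g)=R_{t-1}(\Pi_{t-1}g)-\beta_tg[t],\qquad
R_t(g)=(1-\theta)\min_{s\in[0,1]}\bigl\{\lambda(s)\,y_t(g)+s^2\beta_tg[t]\bigr\}.
\end{equation}
The oracle answers with the value and gradient at $x_t$ of
\[
f_t(x)=\max_{g\in\cP_t}\bigl\{\ip g{x+w_t}-\tfrac\Delta8\|g\|^2\bigr\}.
\]

We check by induction that $R_t$ is well defined, continuous, concave, and nonnegative. Every $g\in\cP_t$ has the form $(1-g[t])g'+g[t]a_t$ with $g'\in\cP_{t-1}$ and $g[t]\in[0,1]$. Hence $\Pi_{t-1}g=(1-g[t])g'+g[t]v_t\in\cP_{t-1}$. Concavity of $R_{t-1}$ gives $y_t(g)\ge(1-g[t])R_{t-1}(g')\ge0$. So $R_t$ is a minimum, over a compact set of parameters, of jointly continuous functions that are concave and nonnegative in $g$. This completes the induction.

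Taking $s=0$ in \eqref{eq:reserve} gives
\begin{equation}\label{eq:drop}
R_t(g)\le(1-\theta)\,y_t(g).
\end{equation}
In particular, $R_t\le(1-\theta)^t$ and $\|w_N\|^2\le1/\theta$. All points of $\cP_N$ have nonnegative coordinates and norm at most $\sqrt2$.

\begin{lemma}\label{lem:reserve}
For every $t\le N$ and every short $g\in\cP_t$, we have $R_t(g)\ge e^{-28\varepsilon\sqrt N}$.
\end{lemma}

\begin{proof}
Since $R_t(0)=(1-\theta)^{2t}>0$, concavity shows that $R_t(\alpha g)>0$ for $0\le\alpha<1$. By continuity, it therefore suffices to treat the case $R_t(g)>0$. Let $K=-\log R_t(g)$. By \eqref{eq:drop}, the numbers $r_i=R_i(\Pi_ig)$ are positive for $i\le t$, and $u_i:=\beta_ig[i]/r_{i-1}$ satisfies $0\le u_i<1$ and $r_i\le(1-u_i)r_{i-1}$. Hence
\begin{equation}\label{eq:usum}
\sum_{i\le t}u_i\le\sum_{i\le t}\log\frac1{1-u_i}\le K .
\end{equation}
The minimum that defines $R_i(\Pi_ig)$ is attained at
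\[
s_i=\frac{\theta(1-u_i)}{\theta(1-u_i)+u_i}\ge\frac{1-u_i}{1+u_i/\theta}>0 .
\]
We freeze these minimizers. Define affine functions by $\Psi_0\equiv1$ and
\[
\Psi_i(z)=(1-\theta)\Bigl\{\lambda(s_i)\bigl(\Psi_{i-1}(\Pi_{i-1}z)-\beta_iz[i]\bigr)+s_i^2\beta_iz[i]\Bigr\}.
\]
By induction, $\Psi_i\ge R_i\ge0$ on $\cP_i$, and $\Psi_i(\Pi_ig)=r_i$. We claim that
\begin{equation}\label{eq:product}
\Psi_i(z)\ge(1-\theta)^{2i}\prod_{j\le i}s_j^{2z[j]}\qquad\text{for all }z\in\cP_i .
\end{equation}
This is clear for $i=0$. The left side is affine in $z$ and the right side is convex. In the induction step, it is therefore enough to check $z\in\cP_{i-1}$ and $z=a_i$. For $z\in\cP_{i-1}$, we have $\Psi_i(z)\ge(1-\theta)^2\Psi_{i-1}(z)$. For $z=a_i$, the inequality $\Psi_{i-1}(v_i)\ge R_{i-1}(v_i)=\beta_i\ge0$ gives
\[
\Psi_i(a_i)\ge(1-\theta)\min\{\lambda(s_i),s_i^2\}\,\Psi_{i-1}(v_i)\ge(1-\theta)^2s_i^2\,\Psi_{i-1}(v_i).
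\]
In both cases, the induction hypothesis yields \eqref{eq:product}.

Now take logarithms in \eqref{eq:product} with $i=t$ and $z=g$. We use $-2\log(1-\theta)\le3\theta$, the bound $\log(1+a)\le\sqrt a$ for $a\ge0$, the bound $0\le g[j]\le1/4$, the Cauchy--Schwarz inequality, and \eqref{eq:usum}:
\begin{align*}
K&\le3\theta N+2\sum_{j\le t}g[j]\log\frac1{1-u_j}+2\sum_{j\le t}g[j]\sqrt{u_j/\theta}\\
&\le3\theta N+\frac K2+2\varepsilon\sqrt{K/\theta}
\;\le\;3\theta N+\frac{3K}4+\frac{4\varepsilon^2}\theta .
\end{align*}
Since $\theta N=\varepsilon^2/\theta=\varepsilon\sqrt N$, we conclude that $K\le28\varepsilon\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:consistent}
The function $f=f_N$ agrees with every answer of the oracle, and $\|\nabla f(x_t)\|>\varepsilon$ for all $t\le N$. It is convex and $\sqrt2$-Lipschitz, its gradient is $L_0$-Lipschitz with $L_0=8/\Delta$, and it has a minimizer within distance $D_0=\theta^{-1/2}$ of $x_1$.
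\end{lemma}

\begin{proof}
The second sentence follows from Lemma~\ref{lem:smoothing} with exponent $1$ and $\Lambda=4/\Delta$. The minimizer is $-w_N$.

Fix $t$, and define $V_i(g)=\ip g{x_t+w_N}+R_i(g)$ for $g\in\cP_i$. For such $g$, we have $\ip g{w_N}=\ip g{w_i}$. For $i\ge t$, we have $\ip{e_i}{x_t+w_N}=\beta_i$, and therefore
\begin{equation}\label{eq:vertex}
\ip{a_i}{x_t+w_N}=V_{i-1}(v_i).
\end{equation}
Moreover, if $i\ge t$ and $g\in\cP_i$ is short, then \eqref{eq:drop} and Lemma~\ref{lem:reserve} give
\[
V_{i-1}(\Pi_{i-1}g)-V_i(g)=y_i(g)-R_i(g)\ge\theta R_i(g)\ge\Delta .
\]
Projections of short vectors are short. Iterating down to index $t-1$ and using \eqref{eq:choice} and \eqref{eq:vertex}, we obtain
\[
V_i(g)\le V_{t-1}(\Pi_{t-1}g)-\Delta\le V_{t-1}(v_t)-\Delta=\ip{a_t}{x_t+w_N}-\Delta .
\]
Apply this with $i=N$, and also with $(i,g)=(j-1,v_j)$ for $j>t$. Since $R_N\ge0$, and by \eqref{eq:vertex},
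\begin{equation}\label{eq:margin}
\ip z{x_t+w_N}\le\ip{a_t}{x_t+w_N}-\Delta
\quad\text{if $z\in\cP_N$ is short or $z=a_j$ with $j>t$.}
\end{equation}

By Lemma~\ref{lem:smoothing}, the vector $g^\star=\nabla f(x_t)$ maximizes $\ip\cdot{x_t+w_N-\frac\Delta4g^\star}$ over $\cP_N$. Inner products between points of $\cP_N$ lie in $[0,2]$. The term $\frac\Delta4g^\star$ thus changes each comparison in \eqref{eq:margin} by at most $\Delta/2$, and none of the points $z$ in \eqref{eq:margin} is a maximizer. In particular, $g^\star$ is not short. The maximizers form a face of $\cP_N$ that contains no $a_j$ with $j>t$, so $g^\star\in\cP_t$. It follows that $f(x_t)=f_t(x_t)$ and $\nabla f(x_t)=\nabla f_t(x_t)$.
\end{proof}

The constants $L_0$ and $D_0$ do not depend on the method. We may therefore rescale the variable and the objective to match prescribed problem parameters. Note that
\begin{equation}\label{eq:LD}
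L_0D_0=8\,\theta^{-3/2}e^{28\varepsilon\sqrt N}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $\varepsilon=\frac14\min\{1,1/(\nu\sqrt N)\}$, so that $\nu\varepsilon\sqrt N\le1/4$ and $\theta\ge1/(4N)$. The function in Lemma~\ref{lem:consistent} satisfies
\[
\|\nabla f(x)-\nabla f(y)\|\le\min\{3,L_0\|x-y\|\}\le3L_0^\nu\|x-y\|^\nu .
\]
After rescaling to the parameters $(M_\nu,D)$, the gradient norms at $x_1,\dots,x_N$ all exceed $\varepsilon M_\nu D^\nu/(3(L_0D_0)^\nu)$. By \eqref{eq:LD}, $(L_0D_0)^\nu\le8e^7(4N)^{3\nu/2}=\cO(T^{3\nu/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The lower bound follows from Theorem~\ref{thm:oracle} and $T^\nu\le e$. The upper bound follows from Theorem~\ref{thm:fast}(b) and from $\|\nabla f(x_{T+1})\|\le\omega(\sqrt2D)$, a consequence of \eqref{eq:convert}.

(b) Let $\nu=1/\log\kappa$, which lies in $(0,1]$ if $\kappa_0\ge e$. Every function in the class satisfies Assumption~\ref{as:holder} with $M_\nu=(2G)^{1-\nu}L^\nu$, and then $M_\nu D^\nu\le2G\kappa^\nu=2eG$. Theorem~\ref{thm:fast}(b) and $\|\nabla f\|\le G$ give the upper bound.

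For the lower bound, take $\varepsilon=\min\{1/4,\log(\kappa)/(224\sqrt N)\}$. Then $e^{28\varepsilon\sqrt N}\le\kappa^{1/8}$ and $1/\theta\le224N=\cO(\sqrt\kappa)$. By \eqref{eq:LD}, $L_0D_0=\cO(\kappa^{7/8})$, which is at most $\kappa$ if $\kappa_0$ is large enough. Rescale the function in Lemma~\ref{lem:consistent} to Lipschitz constant $G$ and distance $D$. Its gradient is then $L$-Lipschitz, and its gradient norms at $x_1,\dots,x_N$ all exceed $G\varepsilon/\sqrt2$.
\end{proof}

\end{document}
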